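# Pattern Recognition for Conditionally Independent Data without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In Ryabko's conditional model of pattern recognition the labels form an arbitrary sequence, and each object is drawn independently from a distribution determined by its label. We ask how many labelled examples the order of this sequence is worth when no label is ever shown.

Take two labels whose frequencies are bounded from below, and a class of VC dimension $d$ containing the true labelling function. We construct a predictor which, from $n$ unlabelled objects, learns this function up to renaming of labels with error $O(d\log n/r)$. Here $r$ is the number of bits by which the hidden label sequence can be compressed below the entropy of its frequencies. The bound holds for every individual sequence and any code, including Kolmogorov complexity, and the predictor does not know $r$.

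We then characterise the attainable error for every set of possible label sequences. Error of order $\varepsilon$ is attainable if the context reveals order $d\log n$ bits about a randomly masked $\varepsilon$-fraction of the labels, and order $d$ bits are necessary. The logarithm cannot be removed in general. We treat any finite number of labels, and also obtain a universally consistent predictor.

## 1 Introduction

A predictor in pattern recognition is normally trained on objects supplied with their labels, and these pairs are assumed to be i.i.d. Ryabko [10] showed that much of the theory survives in the *conditional model*. There the labels $y_1,y_2,\dots$ may be any sequence in which each label occurs often enough, and the objects are drawn independently, $X_i$ from a distribution $P_{y_i}$. His theorems give conditions under which dependence between labels can be ignored.

Consider his example of a written text, where the objects are images and the labels are letters. A text in an unfamiliar script can sometimes be read although none of the images is labelled, because confusing two letters destroys regularities of the language. With i.i.d. letters there would be no such clue. So the order of the labels does some of the work of a teacher, and we ask how much.

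First, we show that each bit of redundancy in the label sequence is worth about one labelled example, up to a logarithmic factor. The redundancy may be of any kind: frequent words, distant repetitions, or checksums. We assume neither stationarity nor mixing, and the redundancy may be as small as a constant times $d\log n$.

Second, we identify the quantity which governs the error for a given language, that is, a given set of possible label sequences. Hide a random $\varepsilon$-fraction of the labels and measure how much the others reveal about them. We call this the *cloze information*, after the gap-filling test. Theorems 3 and 4 give upper and lower bounds in terms of it for every language. They match up to constants and a factor $\log n$ in the information required.

Both upper bounds follow from one general theorem. It gives a score on label sequences, independent of the object space, under which the true labelling defeats all simple wrong ones. The results are information-theoretic, and our predictors are not computationally efficient.

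The idea that dependence can replace labels has been studied in several forms. The closest work is Ryabko's later paper [11]. For stationary processes he shows that the true labelling function maximises a time-series information and, when the label set is minimal, is unique up to renaming. He also bounds the error of estimating this criterion over a VC class under geometric mixing. Shannon's unicity distance [14] compares the entropy of a key with the redundancy of a language, for an idealised random cipher. Our bound can be read as its analogue for classifiers, with no randomness assumed of the cipher or the text.

For Markov labels there are nonparametric identifiability results [5] and sharp clustering bounds [13]. Theories of unsupervised speech recognition [15, 16] use rank conditions on the statistics of the language. Goldwasser, Gruber, Kalai and Paradise [6] obtain upper and lower bounds for unsupervised translation, with injective translators, independent texts and randomly generated languages. To our knowledge, no earlier error bound covers every individual label sequence, and no earlier lower bound covers every language.

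On the technical side, our argument rests on the fact that noise destroys redundancy. Forms of this fact include hypercontractivity [1], the theorem of Posobin and Shen that noise increases Kolmogorov complexity [9], and Samorodnitsky's comparison of noise with erasures [12]. We need a version with an exponential tail governed by the cloze information (Lemma 2). Its proof adapts Marton's sequential coupling [8].

## 2 Definitions and General Results

Let $\mathbf X$ be a measurable object space and $\mathbf Y$ a set of $K\ge2$ labels. Labels are defined by a function $\eta:\mathbf X\to\mathbf Y$, and for each $c\in\mathbf Y$ there is a distribution $P_c$ with $P_c(\eta=c)=1$. A sequence $y\in\mathbf Y^n$ is fixed, and the objects $X=(X_1,\dots,X_n)$ are independent with $X_i\sim P_{y_i}$. A random label sequence, drawn before the objects, is covered by conditioning on it.

A *predictor* sees only $X$ and returns a function $h:\mathbf X\to\mathbf Y$. Logarithms are natural, $[n]:=\{1,\dots,n\}$, and $n_c(y)$ is the number of occurrences of $c$ in $y$. We make the usual measurability assumptions on classes of functions.

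The names of the labels cannot in general be learned. We therefore measure the *confusion* of two labels $a\neq b$:

$$\operatorname{conf}_{ab}(h):=\sum_{c}\min\{P_a(h=c),P_b(h=c)\}=\min_{D\subset\mathbf Y}\big(P_a(h\notin D)+P_b(h\in D)\big).\tag{1}$$

For $K=2$ this is the sum of the two class-conditional probabilities of error, under the better of the two namings. In general, if $\pi(c)$ is a label $a$ maximising $P_a(h=c)$, then

$$P_a(\pi\circ h\ne a)\le\sum_{b\ne a}\operatorname{conf}_{ab}(h).\tag{2}$$

When all the right-hand sides are below 1, the map $\pi$ is onto, hence a permutation.

For sequences $y,z$ with $n_a(y),n_b(y)>0$, define $\operatorname{conf}_{ab}(y,z)$ by (1), replacing $P_a(h=c)$ with $\#\{i:y_i=a,z_i=c\}/n_a(y)$, and likewise for $b$. The analogue of (2) holds. Put

$$\lambda_{ab}(y):=5+\log\frac{n_a(y)+n_b(y)}{\min\{n_a(y),n_b(y)\}}.$$

This is at most $5+\log(1/\delta)$ if both labels have frequency at least $\delta$.

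Fix $a\ne b$. For $T\subset[n]$, let $y^T$ be obtained from $y$ by replacing every $a$ and $b$ at a position in $T$ with a star. Let $y^*:=y^{[n]}$. We write $T\sim\varepsilon$ if each position belongs to $T$ independently with probability $\varepsilon$. Let

$$G(u,v):=u\log\frac{u+v}{u}+v\log\frac{u+v}{v}.$$

This concave function is the cost of coding $u$ letters $a$ and $v$ letters $b$ by their frequencies alone.

For a distribution $\nu$ on $\mathbf Y^n$, take independent $Y\sim\nu$ and $T\sim\varepsilon$, and define

$$\Phi^{ab}_\nu(\varepsilon):=\varepsilon\,G\big(\mathbf En_a(Y),\mathbf En_b(Y)\big)-H(Y\mid Y^T,T).$$

This is the saving that the context brings in coding the starred labels. A *language* is a nonempty set $S\subset\mathbf Y^n$, and its *cloze information* is

$$\Phi^{ab}_S(\varepsilon):=\min_{\nu:\ \nu(S)=1}\Phi^{ab}_\nu(\varepsilon).$$

Knowledge about $\eta$ is expressed by a *prior*: weights $w(z\mid x)\ge0$ for $z\in\mathbf Y^n$ and $x\in\mathbf X^n$, with $\sum_z w(z\mid x)\le1$. We require the weight to be unchanged when the same permutation of positions is applied to $z$ and $x$. Given a *score* $s:\mathbf Y^n\to(0,\infty)$, we label the sample by

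$$\hat y\in\operatorname{argmax}_{z}\ s(z)\,w(z\mid X).\tag{3}$$

**Theorem 1.** *For every partition of $\mathbf Y^n$ into languages $S_1,\dots,S_L$ there is a score $s$ with the following property. Take any object space, prior $w$, distributions $P_c$, sequence $y\in S_j$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$, for all labels $a\ne b$ occurring in $y$ and all $\varepsilon\in(0,1/2)$,*

$$\Phi^{ab}_{S_j}(\varepsilon)>2\lambda_{ab}(y)\log\frac{L(n+1)^{3K^2}}{\gamma\,w(y\mid X)}\quad\Longrightarrow\quad\operatorname{conf}_{ab}(y,\hat y)<2\varepsilon .$$

The proofs for this section are in Appendix A.

A single language $S$ is handled by the partition into $S$ and its complement. Finer partitions remove the need to know the language.

For each pair $\{a,b\}$, fix a *code*. This is a function $\ell_{ab}:\mathbf Y^n\to[0,\infty]$ with $\sum_{y:\,y^*=v}e^{-\ell_{ab}(y)}\le1$ for each $v$. Define the *redundancy*

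$$r_{ab}(y):=G(n_a(y),n_b(y))-\ell_{ab}(y).$$

For $K=2$ any lossless prefix code will do. With more labels, $r_{ab}$ measures how predictable the choice between $a$ and $b$ is, given $y^*$.

**Corollary 1.** *For any codes there is a score such that, for every prior $w$, all $P_c$, every $y\in\mathbf Y^n$ and every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$\operatorname{conf}_{ab}(y,\hat y)\le\frac{8\lambda_{ab}(y)}{r_{ab}(y)}\log\frac{(n+1)^{4K^2}}{\gamma\,w(y\mid X)}$$

*for all pairs with $r_{ab}(y)\ge1$.*

One may take $\ell_{ab}(y)$ to be the prefix Kolmogorov complexity of $y$ given $y^*$, measured in nats [7]. The resulting score need not be computable, but it exploits all computable regularities at once.

## 3 Application to nonparametric predictors

When the redundancy grows linearly, no knowledge about $\eta$ is needed. Fix codes for every length $n$.

**Theorem 2.** *Let the $\sigma$-algebra of $\mathbf X$ be countably generated. There is a predictor, returning $h_n$ on $n$ objects, with the following property. For every measurable $\eta$, all $P_c$, and every infinite label sequence such that*

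$$\liminf_{n\to\infty}\frac{r_{ab}(y_1,\dots,y_n)}{n}>0\qquad\text{for all }a\ne b,\tag{4}$$

*we have $\min_\pi\max_cP_c(\pi\circ h_n\ne c)\to0$ almost surely, where $\pi$ ranges over permutations of $\mathbf Y$.*

The proof is in Appendix B.

For example, let $K=2$ and use the Lempel–Ziv code. Along almost every path of a stationary ergodic label process, $r/n$ tends to $H(Y_1)$ minus the entropy rate [3]. This limit is positive unless the process is i.i.d. Thus one predictor is consistent for all non-i.i.d. stationary ergodic label processes, as well as for all the nonstationary sequences satisfying (4).

## 4 Application to Vapnik–Chervonenkis classes

Let $\mathcal C$ be a class of functions $\mathbf X\to\mathbf Y$ containing $\eta$. Let $\mathcal S(\mathcal C,n)$ be the largest number of labellings it induces on $n$ points. For $K=2$ and VC dimension $d$ we have $\mathcal S(\mathcal C,n)\le(n+1)^d$ [4].

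Our predictor returns any $\hat h\in\mathcal C$ maximising $s(h(X_1),\dots,h(X_n))$. Put

$$\Lambda:=\log\frac{2L(n+1)^{3K^2}\mathcal S(\mathcal C,2n)}{\gamma}.$$

**Theorem 3.** *Use the score of Theorem 1. For every $\eta\in\mathcal C$, all $P_c$ and every $y\in S_j$, with probability at least $1-\gamma$,*

$$\Phi^{ab}_{S_j}(\varepsilon)>2\lambda_{ab}(y)\Lambda\quad\Longrightarrow\quad\operatorname{conf}_{ab}(\hat h)<8\varepsilon\tag{5}$$

*for all $a\ne b$ occurring in $y$ and all $\varepsilon\in(0,1/2)$.*

*With the score of Corollary 1 and $L:=(n+1)^{K^2}$, for every $y\in\mathbf Y^n$, with probability at least $1-\gamma$,*

$$\operatorname{conf}_{ab}(\hat h)\le\frac{32\lambda_{ab}(y)\Lambda}{r_{ab}(y)}\qquad\text{whenever }r_{ab}(y)\ge1.\tag{6}$$

The proofs for this section are in Appendix C.

For two labels with frequencies bounded from below, (6) is $O(d\log n/r)$. The classical bound for empirical risk minimisation on $r$ labelled examples is $O(d\log r/r)$ [4].

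We turn to the converse. Say that $\mathcal C$ *$ab$-shatters* a finite set $F$ if there are further points $u_c$, $c\in\mathbf Y$, such that every function $F\to\{a,b\}$ extends to some $h\in\mathcal C$ with $h(u_c)=c$ for all $c$. A binary class of VC dimension $d\ge 2$ has such a set of size $d-2$.

**Theorem 4.** *Let $S$ be a language in each sequence of which $a$ and $b$ have frequency at least $\delta$. Suppose that $\mathcal C$ $ab$-shatters $2k$ points, that $\varepsilon\in(0,1]$, and that*

$$\Phi^{ab}_S(\varepsilon)\le k/16-K .$$

*Then for every predictor, possibly randomised and depending on $S$ and $\mathcal C$, there are $y\in S$, $\eta\in\mathcal C$ and distributions $P_c$ for which its output $h$ satisfies*

$$\mathbf P\big(\operatorname{conf}_{ab}(h)\ge\delta\varepsilon/4\big)\ge1/2 .$$

To compare the two theorems, take $K=2$, drop the indices $ab$, and fix $\delta$ and $\gamma$. For every class of VC dimension $d\ge134$ and every language with label frequencies at least $\delta$:

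- if $\Phi_S(\varepsilon)\ge C_{\delta,\gamma}\,d\log n$, confusion below $8\varepsilon$ can be guaranteed;
- if $\Phi_S(\varepsilon)\le d/64$, confusion below $\delta\varepsilon/4$ cannot.

Suppose in particular that $\mathbf X$ consists of $d\ge\log n$ symbols and $\mathcal C$ contains all functions, which is the case of a homophonic substitution cipher. Then $\Lambda=O(d)$, and the two conditions match up to constants.

## 5 Discussion

In this section $K=2$. We examine whether the quantities in our bounds can be replaced by simpler ones.

The first question is whether redundancy alone determines the error. The next remark shows that it does not, and also that the rate $d/r$ in (6) is optimal up to the logarithm.

**Remark 1.** *Let $\mathcal C$ have VC dimension $d\ge134$. Let $t\ge Cd\log n$ for a large constant $C$, and let $4t$ divide $n$. There are two languages with codes of redundancy $2t\log2+O(1)$ on them, such that confusion of order $d/t$ is unavoidable for the first, while $O(d\log n/n)$ is attainable for the second.*

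*Proof.* Both languages consist of sequences with $|n_1-n/2|\le\sqrt n$. For these, $n\log 2-4\le G(n_0,n_1)\le n\log2$, and we may take $\delta=1/4$. In the first language the sequence must begin with $(01)^t$. In the second, each of $2t$ consecutive blocks of equal length must have even sum. Both have the code $\ell=(n-2t)\log2$, with $\ell=\infty$ outside the language.

Let $Y$ be uniform on the first language. Chebyshev's inequality gives $H(Y)\ge(n-2t)\log2-\log\frac43$. Also $H(Y^T\mid T)\le(1-\varepsilon)(n-2t)\log2$. Hence $\Phi_S(\varepsilon)\le2\varepsilon t\log2+\log\frac43$, and Theorem 4 applies with $\varepsilon=d/(128t)$.

In the second language, each block meeting $T$ determines one of its masked labels from the others. For $\varepsilon\le2t/n$ the expected number of such blocks is at least $2t(1-e^{-\varepsilon n/2t})\ge\varepsilon n/2$. So $\Phi_S(\varepsilon)\ge\frac12\varepsilon n\log2-4$, and (5) applies with $\varepsilon$ of order $d\log n/n$. ∎

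Another question is whether the factor $\log n$ is needed. With a teacher, $O(d)$ examples suffice for small constant error. Without one, $O(d)$ bits of redundancy may be useless.

**Remark 2.** *For $k\ge20$ there is a class of VC dimension $2k$ with the following property. For each $n\ge8k$ there are a language $S$ and a code such that*

$$|n_1(y)-n/2|\le5\sqrt n,\qquad r(y)\ge k\log\frac n{4k}-110\qquad(y\in S),$$

*and every predictor has confusion at least $1/16$ with probability at least $1/2$, for some $y\in S$, some $\eta$ in the class and some $P_0,P_1$.*

*Proof.* Let $\mathbf X$ consist of $k$ copies of the circle $\mathbb R/\mathbb Z$, with uniform distribution $\mu$. Let $\mathcal C$ consist of the functions which on each circle are the indicator of a half-open half-circle. Its VC dimension is $2k$.

For $\sigma\in\{0,1\}^k$ and $\xi\in[0,1/4)^k$, let $\eta_{\sigma,\xi}$ have its $j$th half-circle starting at $\sigma_j/2+\xi_j$. Put $P_c=\mu(\cdot\mid\eta_{\sigma,\xi}=c)$. Draw $\sigma$, $\xi$ and $Y\in S$ uniformly and independently. Set $\alpha:=10^4(4k/n)^k<1$. Given $\sigma$, the density of $X$ with respect to $\mu^n$ is proportional to

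$$g_\sigma(x):=\alpha^{-1}\mathbf P_\xi\big(\eta_{\sigma,\xi}(x)\in S\big),$$

where the function is applied to each coordinate of $x$.

Form $S$ by including each sequence with $|n_1-n/2|\le5\sqrt n$ independently with probability $\alpha$. By Chebyshev's inequality, $\|\mathbf E_Sg_\sigma-1\|_1\le0.01$. With $\xi'$ an independent copy of $\xi$, the variance $\operatorname{Var}_Sg_\sigma(x)$ is at most $\alpha^{-1}\mathbf P(\eta_{\sigma,\xi}(x)=\eta_{\sigma,\xi'}(x))$. Therefore

$$\int\operatorname{Var}_Sg_\sigma\,d\mu^n\le\alpha^{-1}\mathbf E\exp\Big(-\frac{2n}k\sum_j|\xi_j-\xi'_j|\Big)\le\alpha^{-1}(4k/n)^k=10^{-4}.$$

We can thus fix $S$ with $\mathbf E_\sigma\|g_\sigma-1\|_1\le0.02$. Then $\int g_\sigma\,d\mu^n=|S|/(\alpha2^n)$ lies in $[0.98,1.02]$. Consequently the law of $(\sigma,X)$ is within $0.02$ in total variation of a law under which $\sigma$ is uniform and independent of $X$. The code $\ell=\log|S|$ has the stated redundancy, since $G\ge n\log2-100$ on $S$.

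The arc $[1/4,1/2)$ of circle $j$ has label $1-\sigma_j$. An error on half of this arc contributes $1/(4k)$ to the sum of the class-conditional errors. If $\operatorname{conf}(h)<1/16$, majority votes on these arcs, taken either for $h$ or for $1-h$, recover all but $k/4$ coordinates of $\sigma$. By Hoeffding's inequality this has probability at most $2e^{-k/8}+0.02<1/2$. ∎

In this example $\Phi_S(\varepsilon)\ge\varepsilon\min_Sr$ by Lemma 1 below. So the term $\log\mathcal S(\mathcal C,2n)$ cannot be replaced by $O(d)$ in either (5) or (6).

Finally, the proof of Theorem 1 does not use that labels are determined by objects. It holds for overlapping $P_c$, whose cost appears in $\log(1/w(y\mid X))$. We leave open the best dependence on $\delta$, and the question of which languages admit an efficient predictor.

## Appendix A: proofs for Section 2

We omit the indices $ab$ when the pair is fixed. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(t,t')$ for its value on two Bernoulli laws. For fixed $T$, let $\nu(y\mid y^T)$ denote conditional probability under $\nu$. For a distribution $\theta$ on $\{a,b\}$, let $\theta(\cdot\mid y^T)$ be the law obtained by filling the stars independently from $\theta$.

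**Lemma 1.** *Let $Y\sim\nu$ and $T\sim\varepsilon$ be independent, and let $\theta$ be proportional to $(\mathbf En_a,\mathbf En_b)$. Then*

$$\Phi_\nu(\varepsilon)=\mathbf E\log\frac{\nu(Y\mid Y^T)}{\theta(Y\mid Y^T)}\ge0.\tag{7}$$

*For every language $S$ and every code,*

$$\varepsilon\min_{y\in S}r(y)\le\Phi_S(\varepsilon)\le\varepsilon\min_{y\in S}G(n_a(y),n_b(y)).\tag{8}$$

*Proof.* We have $-\mathbf E\log\theta(Y\mid Y^T)=\varepsilon G(\mathbf En_a,\mathbf En_b)$, which gives (7). Point masses give the upper bound in (8).

For fixed $T$, knowing $Y^T$ is equivalent to knowing $Y^*$ and the labels outside $T$. The chain rule gives

$$H(Y\mid Y^T)\le\sum_{i\in T}H(Y_i\mid Y_1,\dots,Y_{i-1},Y^*).$$

Averaging over $T$, we get $H(Y\mid Y^T,T)\le\varepsilon H(Y\mid Y^*)\le\varepsilon\mathbf E\ell(Y)$. By concavity of $G$, it follows that $\Phi_\nu(\varepsilon)\ge\varepsilon\mathbf Er(Y)$. ∎

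The *type* of a sequence is its vector of frequencies. The next lemma shows that resampling a few labels almost always leads out of a set with large cloze information.

**Lemma 2.** *Let $A$ be a nonempty set of sequences of one type $p$, with $p_a,p_b>0$. Let $\theta$ be proportional to $(p_a,p_b)$, let $\lambda:=5+\log(1/\min\theta)$, and let $\varepsilon\in(0,1/2)$. Take $Y$ uniform on $A$, an independent $U\sim2\varepsilon$, and $Y'\sim\theta(\cdot\mid Y^U)$. Then*

$$\mathbf P(Y'\in A)\le e^{-\Phi_A(\varepsilon)/\lambda}.$$

*Proof.* Put $u:=-\log\mathbf P(Y'\in A)$. Let $Q$ be the law of $(Y,U,Y')$ conditioned on $Y'\in A$, and let $\nu$ be the law of $Y$ under $Q$. Expectations below refer to $Q$ unless indicated otherwise.

The relative entropy of $Q$ from the original law is $u$. By the chain rule $u\ge u_1+u_2$, where

$$u_1:=\sum_i\mathbf E\,\mathrm{kl}(t_i,2\varepsilon),\qquad t_i:=Q\big(i\in U\mid Y,\ U\cap[i-1]\big),$$

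$$u_2:=\mathbf E\,\mathrm{KL}\big(Q_{Y'\mid Y,U}\,\|\,\theta(\cdot\mid Y^U)\big).$$

For a set $T$ define $\iota_T(y):=\log\big(\nu(y\mid y^T)/\theta(y\mid y^T)\big)$.

Since all sequences in $A$ have one type, $Q_{Y'\mid Y,U}$ is uniform on $\{y\in A:y^U=Y^U\}$. So is $Q_{Y\mid Y^U,U}$, because the probability of the conditioning event given $(Y,U)$ depends only on $Y^U$. Nonnegativity of $\mathrm{KL}(Q_{Y\mid Y^U,U}\|\nu(\cdot\mid Y^U))$ therefore gives

$$\mathbf E\,\iota_U(Y)\le u_2.\tag{9}$$

Under $Q$ the set $U$ depends on $Y$, so we couple it with a set that does not. Draw $Y\sim\nu$ and independent uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$. Successively put $i$ in $U$ if $\xi_i\le t_i$, which reproduces the law of $(Y,U)$. Let

$$T:=\{i:\xi_i\le\varepsilon\},\qquad V:=T\cap U.$$

Then $T\sim\varepsilon$ is independent of $Y$. By (7),

$$\Phi_A(\varepsilon)\le\mathbf E\,\iota_T(Y).\tag{10}$$

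We shall use the elementary bounds

$$\mathrm{kl}(t,2\varepsilon)\ge\frac{(t-2\varepsilon)^2}{2\max\{t,2\varepsilon\}},\qquad\mathrm{kl}(x,1/2)\le(2x-1)^2.\tag{11}$$

*From $T$ to $V$.* For $t\le\varepsilon$ we have $(2\varepsilon-t)^2\ge4\varepsilon(\varepsilon-t)$. By (11),

$$\mathbf E|T\setminus V|=\sum_i\mathbf E(\varepsilon-t_i)_+\le u_1.$$

As $V\subset T$, we have $\nu(y\mid y^T)\le\nu(y\mid y^V)$ and $\theta(y\mid y^T)\ge(\min\theta)^{|T\setminus V|}\theta(y\mid y^V)$. Thus

$$\mathbf E\,\iota_T(Y)\le\mathbf E\,\iota_V(Y)+u_1\log(1/\min\theta).\tag{12}$$

*From $V$ to $U$.* Let $R$ be the law of a pair $(U,V)$ in which $U\sim2\varepsilon$ and $V$ retains each element of $U$ independently with probability $1/2$. In our coupling, given $Y$, the earlier coordinates of $(U,V)$ and the event $i\in U$, the probability of $i\in V$ is $\min\{1,\varepsilon/t_i\}$. Hence

$$\mathrm{KL}\big(\mathrm{Law}(Y,U,V)\,\|\,\nu\otimes R\big)=u_1+\sum_i\mathbf E\,t_i\,\mathrm{kl}\big(\min\{1,\varepsilon/t_i\},1/2\big)\le5u_1.$$

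To see the inequality, note that the $i$th integrand is at most $(2\varepsilon-t_i)^2/t_i$ if $t_i\ge\varepsilon$, and at most $\varepsilon$ otherwise. In both cases (11) bounds it by $4\,\mathrm{kl}(t_i,2\varepsilon)$.

Let $f:=\nu/p^n$. For a fixed set $V$, let $f_V$ be the conditional expectation of $f$ given $y^V$ under the product law $p^n$. Then $\iota_V=\log(f/f_V)$. For fixed $V\subset U$, the function $f_U$ depends only on $y^V$, so

$$\mathbf E_\nu e^{\iota_V-\iota_U}=\mathbf E_\nu\frac{f_U}{f_V}=\mathbf E_{p^n}\big[f_U1_{f_V>0}\big]\le1.$$

Apply the variational inequality $\mathbf E_Pg\le\mathrm{KL}(P\|P')+\log\mathbf E_{P'}e^g$ with $P'=\nu\otimes R$. It gives

$$\mathbf E\,\iota_V(Y)\le\mathbf E\,\iota_U(Y)+5u_1.\tag{13}$$

Combining (9), (10), (12) and (13), we obtain $\Phi_A(\varepsilon)\le u_2+\lambda u_1\le\lambda u$. ∎

Lemma 2 is a statement about averages over $A$. An eigenvector will turn it into a statement about every sequence.

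Fix the partition $S_1,\dots,S_L$. For $y\in S_j$ and any $z$ put

$$J(y,z):=\sup\frac{\Phi^{ab}_{S_j}(\varepsilon)}{2\lambda_{ab}(y)}.$$

The supremum is over $a\ne b$ occurring in $y$ and $\varepsilon\in(0,1/2)$ with $2\varepsilon\le\operatorname{conf}_{ab}(y,z)$, and is zero if there are none. The value of $J$ depends only on $j$ and the joint type of $(y,z)$.

Let $N(y,z)$ be the number of $z'$ such that $(y,z')$ has the same joint type as $(y,z)$. Define the positive matrix

$$M(y,z):=e^{J(y,z)}/N(y,z).$$

**Lemma 3.** *There are $s:\mathbf Y^n\to(0,\infty)$ and $\rho\le L(n+1)^{3K^2}$ with $Ms=\rho s$.*

*Proof.* Let $m$ be the measure on $\mathbf Y^n$ whose restriction to each type class is the uniform probability. Fix $j$ and a joint type $\tau$ with marginals $p,q$, and let $J$ be the corresponding value. Let $A\subset S_j$ be a nonempty set of sequences of type $p$, and $B$ a set of sequences of type $q$. We claim that

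$$\tau^n(A\times B)\le e^{-J}\sqrt{p^n(A)\,q^n(B)}.\tag{14}$$

If $J=0$, this is the Cauchy–Schwarz inequality. Otherwise take any $a,b,\varepsilon$ admissible in the definition of $J$. The conditional laws $\tau(\cdot\mid a)$ and $\tau(\cdot\mid b)$ have a common part of mass at least $2\varepsilon$. They can therefore be written as

$$2\varepsilon W_*+(1-2\varepsilon)W_a\qquad\text{and}\qquad2\varepsilon W_*+(1-2\varepsilon)W_b$$

for some distributions $W_*,W_a,W_b$. So $(Y,Z)\sim\tau^n$ can be generated by drawing independent $Y\sim p^n$ and $U\sim2\varepsilon$, and then drawing $Z$ using only $Y^U$.

Put $g:=\mathbf P(Y\in A\mid Y^U,U)$ and let $Y'\sim\theta(\cdot\mid Y^U)$. Then

$$\tau^n(A\times B)=\mathbf E\,g1_B(Z)\le\sqrt{\mathbf Eg^2\cdot q^n(B)},\qquad\mathbf Eg^2=p^n(A)\,\mathbf P(Y'\in A\mid Y\in A).$$

Apply Lemma 2, use $\Phi_A\ge\Phi_{S_j}$, and take the supremum over $a,b,\varepsilon$. This proves (14).

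There are at most $(n+1)^{K^2}$ joint types, and $\tau^n$ gives its own type class probability at least $(n+1)^{-K^2}$ [3]. The uniform distribution on that class gives a pair $(y,z)$ the mass $m(y)/N(y,z)$. Also $p^n(A)\le m(A)$ and $q^n(B)\le m(B)$ in (14). Summing over $j$ and $\tau$, we obtain for *all* $A,B\subset\mathbf Y^n$

$$\sum_{y\in A,\,z\in B}m(y)M(y,z)\le L(n+1)^{2K^2}\sqrt{m(A)m(B)}.\tag{15}$$

By the Perron–Frobenius theorem, $M$ has a positive eigenvector $s$ with some eigenvalue $\rho$. Normalise it so that $\sum_ym(y)s(y)^2=1$. Writing $s=\int_0^\infty1_{s>t}\,dt$ and using (15),

$$\rho=\sum_{y,z}m(y)s(y)M(y,z)s(z)\le L(n+1)^{2K^2}\Big(\int_0^\infty\sqrt{m(s>t)}\,dt\Big)^2.$$

We have $m(s>t)\le\min\{K^n,t^{-2}\}$. Moreover $s\le K^{n/2}$, because $m(y)\ge K^{-n}$. The integral is therefore at most $1+n\log K\le(n+1)^K$. Since $2K\le K^2$, the lemma follows. ∎

*Proof of Theorem 1.* Take $s$ from Lemma 3. Permutations of positions which fix $y$ preserve the law of $X$, and act transitively on the sequences $z$ having a given joint type with $y$. Hence $\mathbf Ew(z\mid X)$ is the same for all these $N(y,z)$ sequences, and is at most $1/N(y,z)$. It follows that

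$$\mathbf E\sum_zw(z\mid X)e^{J(y,z)}s(z)\le(Ms)(y)=\rho s(y).$$

By Markov's inequality, with probability at least $1-\gamma$ the sum is at most $\rho s(y)/\gamma$. By (3), its term $z=\hat y$ is at least $e^{J(y,\hat y)}w(y\mid X)s(y)$. Thus

$$J(y,\hat y)\le\log\frac{\rho}{\gamma\,w(y\mid X)}.$$

The theorem now follows from the definition of $J$. ∎

*Proof of Corollary 1.* Partition $\mathbf Y^n$ according to the values of $\lfloor\max\{r_{ab},0\}\rfloor\in\{0,\dots,n\}$ for all pairs. There are at most $(n+1)^{K^2}$ parts. If $r_{ab}(y)\ge1$, then by (8) the part $S_j$ containing $y$ satisfies

$$\Phi^{ab}_{S_j}(\varepsilon)\ge\varepsilon\,r_{ab}(y)/2.\tag{16}$$

Let $\beta$ be the bound claimed in the corollary. There is nothing to prove if $\beta\ge1$. Otherwise the premise of Theorem 1 holds for every $\varepsilon\in(\beta/2,1/2)$, and we let $\varepsilon$ decrease to $\beta/2$. ∎

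## Appendix B: proof for Section 3

*Proof of Theorem 2.* Since $r_{ab}\le G(n_a,n_b)$, condition (4) implies that all label frequencies eventually exceed some $\delta>0$. In particular the $\lambda_{ab}$ are bounded for large $n$.

Let $g_1,g_2,\dots$ enumerate the functions $\mathbf X\to\mathbf Y$ whose level sets lie in a fixed countable algebra generating the $\sigma$-algebra. This family is closed under renaming of labels. Approximating $\eta$ in the measure $\sum_cP_c$, for each $\beta>0$ we find $j(\beta)$ with $P_c(g_{j(\beta)}\ne c)<\beta$ for all $c$.

Let $e_j=e_j(z,x):=\#\{i:g_j(x_i)\ne z_i\}$, and define the prior

$$w(z\mid x):=\sum_j\frac{2^{-j}}{(n+1)\binom n{e_j}(K-1)^{e_j}}.$$

Compute $\hat y$ by (3) with the score of Corollary 1. Let $h_n$ be a function among $g_1,\dots,g_n$ minimising $e_j(\hat y,X)$.

Let $\hat P_c$ be the empirical distribution of the objects with true label $c$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely

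$$\max_{j\le n}\max_{c,c'}\big|\hat P_c(g_j=c')-P_c(g_j=c')\big|\to0.\tag{17}$$

Hence $e_{j(\beta)}(y,X)\le\beta n$ eventually. As $\beta$ is arbitrary, $\log(1/w(y\mid X))=o(n)$.

Apply Corollary 1 with $\gamma=n^{-2}$. Almost surely all $\operatorname{conf}_{ab}(y,\hat y)$ tend to zero. By the empirical form of (2), there are permutations $\pi_n$ such that $\pi_n\circ\hat y$ differs from $y$ in $o(n)$ positions.

For each $\beta$, all renamings of $g_{j(\beta)}$ eventually lie among $g_1,\dots,g_n$. So $h_n$ disagrees with $\hat y$ on at most $\beta n+o(n)$ objects. It follows that $\pi_n\circ h_n$ disagrees with $y$ on $o(n)$ objects. Since $n_c\ge\delta n$, this gives $\hat P_c(\pi_n\circ h_n\ne c)\to0$, and (17) completes the proof. ∎

## Appendix C: proofs for Section 4

*Proof of Theorem 3.* Let $w(\cdot\mid x)$ be uniform on the labellings of $x$ induced by $\mathcal C$. Then $\hat y:=(\hat h(X_i))_{i\le n}$ satisfies (3), and $w(y\mid X)\ge1/\mathcal S(\mathcal C,2n)$ almost surely. By Theorem 1, with probability at least $1-\gamma/2$ the premise of (5) implies $\operatorname{conf}_{ab}(y,\hat y)<2\varepsilon$.

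We use the Vapnik–Chervonenkis relative deviation bound [2]. For a class of sets $\mathcal A$ and the empirical distribution $\hat P$ of $N$ independent points drawn from $P$,

$$\mathbf P\Big(\exists A\in\mathcal A:\ P(A)-\hat P(A)>t\sqrt{P(A)}\Big)\le4\mathcal S(\mathcal A,2N)e^{-Nt^2/4}.$$

Outside this event, $P(A)\le2\hat P(A)+t^2$ for all $A\in\mathcal A$.

Apply this to the objects of each label $c$ occurring in $y$, with $t^2=4\Lambda/n_c$ and the sets $\{h\in D\}$ for $h\in\mathcal C$, $D\subset\mathbf Y$. The total probability of failure is at most $4K2^K\mathcal S(\mathcal C,2n)e^{-\Lambda}\le\gamma/2$. When there is no failure, the second expression in (1) gives

$$\operatorname{conf}_{ab}(\hat h)\le2\operatorname{conf}_{ab}(y,\hat y)+\frac{8\Lambda}{\min\{n_a,n_b\}}.\tag{18}$$

For $u\le v$ we have $G(u,v)\le u\big(1+\log\frac{u+v}u\big)$. So (8) yields $\Phi^{ab}_{S_j}(\varepsilon)\le\varepsilon\lambda_{ab}(y)\min\{n_a,n_b\}$. Under the premise of (5), the last term of (18) is therefore less than $4\varepsilon$. This proves (5). Inequality (6) follows from (5) and (16), as in the proof of Corollary 1. ∎

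*Proof of Theorem 4.* Let $\nu$ attain the minimum defining $\Phi^{ab}_S(\varepsilon)$, and let $\theta$ be as in Lemma 1. Then $\theta_a,\theta_b\ge\delta$.

Name the shattered points $v_{j,0},v_{j,1}$, $j\le k$. For $\sigma\in\{0,1\}^k$, choose $\eta_\sigma\in\mathcal C$ with

$$\eta_\sigma(v_{j,\sigma_j})=a,\qquad\eta_\sigma(v_{j,1-\sigma_j})=b,\qquad\eta_\sigma(u_c)=c.$$

For $c\in\{a,b\}$, let $Q^\sigma_c$ put mass $\delta/(k\theta_c)$ on each of the $k$ shattered points labelled $c$, and the remaining mass on $u_c$. The mixture

$$\bar Q:=\theta_aQ^\sigma_a+\theta_bQ^\sigma_b$$

does not depend on $\sigma$. For these two labels, let $P_c^\sigma$ draw from $Q^\sigma_c$ with probability $\varepsilon$ and return $u_c$ otherwise. For the other labels, let $P^\sigma_c$ be concentrated on $u_c$.

Take independent $\sigma$ (uniform), $Y\sim\nu$ and $T\sim\varepsilon$. The objects can be generated by drawing $X_i\sim Q^\sigma_{Y_i}$ at the starred positions of $Y^T$ and setting $X_i=u_{Y_i}$ elsewhere.

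Condition on $(Y^T,T)$, which is independent of $\sigma$. If the starred labels had the law $\theta(\cdot\mid Y^T)$, the corresponding objects would be i.i.d. from $\bar Q$ for every $\sigma$. Using this as a reference law for $X$, the data processing inequality and (7) bound the mutual information:

$$I(\sigma;X)\le I(\sigma;X\mid Y^T,T)\le\mathbf E\,\mathrm{KL}\big(\nu(\cdot\mid Y^T)\,\|\,\theta(\cdot\mid Y^T)\big)=\Phi^{ab}_S(\varepsilon).$$

Given the output $h$ and a set $D\subset\mathbf Y$, define $\sigma^D_j=0$ if $h(v_{j,0})\in D$, and $\sigma_j^D=1$ otherwise. Each $j$ with $\sigma_j^D\ne\sigma_j$ contributes at least $\delta\varepsilon/k$ to $P^\sigma_a(h\notin D)+P^\sigma_b(h\in D)$. Thus $\operatorname{conf}_{ab}(h)<\delta\varepsilon/4$ implies that $\sigma$ is within Hamming distance $k/4$ of one of the $2^K$ words $\sigma^D$.

If $\sigma$ were independent of $h$, this event would have probability at most $2^Ke^{-k/8}$, by Hoeffding's inequality. Fano's inequality therefore gives

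$$\mathbf P\big(\operatorname{conf}_{ab}(h)<\delta\varepsilon/4\big)\le\frac{\Phi^{ab}_S(\varepsilon)+\log2}{k/8-K\log2}\le\frac{k/16-K+\log2}{k/8-K\log2}\le\frac12.$$

The left-hand side is an average over $\sigma$ and $Y$, so the same bound holds for some fixed $\sigma$ and some $y\in S$. ∎
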